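# Recovery at the Information Limit for Trends with Rare Inflection Points and Rarer Jumps

Claude

*Autonomous unpublished manuscript*

***Abstract*— A large number $K$ of independent piecewise linear trends is observed through $m\approx\delta K$ new i.i.d. Gaussian measurements at each time step. The trends start from rest. Inflection points and jumps occur independently with probabilities $p_1$ and $p_2$. Their sizes have known bounded densities of finite variance, which covers monotonic deterioration. We assume that $p_2\le\theta p_1$ for some $\theta<1$ and that $p=p_1+p_2$ is small enough. We find an explicit $d=p-O(p^3)$ such that, as $K\to\infty$, exact recovery is impossible for $\delta<d$. For every $\delta>d$, message passing with finite look-ahead, followed by a linear program, recovers any fixed number of time steps exactly and tolerates small noise. Thus efficient recovery has the same threshold as unrestricted recovery. Single-step linear programming needs about $2\log(1/p)$ times more measurements.**

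## I. INTRODUCTION

The subject of this paper is trending of many time series through few sensors. A machine can have far more deteriorating parts than instruments, and each reading mixes the condition of many parts.

Gorinevsky [1] described deterioration by a second-order random walk with nonnegative inputs to the level and the slope. Sparse inputs give a piecewise linear trend, whose jumps and inflection points represent failure events. In [1], a linear program recovers suitably separated events of one directly observed trend. That work grew out of turbine engine monitoring and proposed batch estimation in place of single-step filters such as [2]. We ask what batch processing is worth when $K$ such trends share $m\ll K$ measurements per step.

If each trend has events at rate $p$, about $pK$ new unknowns appear per step. A dimension count, as in [3], makes $m\approx pK$ necessary. Linear programming with one i.i.d. Gaussian matrix needs $m\approx 2pK\log(1/p)$ for small $p$ [4]. For continuously distributed amplitudes, we know of no efficient method that removes the logarithm in this static problem.

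The guarantees known to us for dynamic problems keep the logarithm. Recovery of sparse increments in [5] assumes a restricted isometry at each step; see [6] for a review of recursive methods. Convex recovery of nonnegative inputs from compressed measurements is studied in [7]. Message passing across time is evaluated numerically in [8]. The counting limit is attained by spatial coupling [9], [10], but this requires specially designed, banded measurement matrices.

We show that for second-order trends no such design is needed. Suppose that events are rare, that the jump rate is at most a fixed fraction $\theta<1$ of the inflection rate, and that the event distribution is known. Then an efficient estimator with finite look-ahead succeeds at every sampling ratio above the counting limit, with plain i.i.d. Gaussian matrices. The two thresholds are equal for each fixed small $p$, with no constant factor between them.

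The growth of a ramp plays a role similar to power allocation in superposition codes [11]. The comparison of a fixed point with its time shift comes from threshold saturation proofs [10], [12]. Those proofs rely on a wide coupling window chosen by the designer. Here there is no such window, and the error can grow by an arbitrarily large factor in one step. Most of our work goes into this difficulty.

## II. SINGLE-STEP TRENDING

This section sets up the model and counts its unknowns. One trend, with level $X_t$ and slope $V_t$, obeys

$$V_t=V_{t-1}+U_t,\qquad X_t=X_{t-1}+V_t+W_t. \tag{1}$$

All variables vanish for $t\le0$. For $t\ge1$ the inputs are independent. The input $U_t$ is zero with probability $q_1=1-p_1$ and otherwise has density $g_1$. The input $W_t$ is zero with probability $q_2=1-p_2$ and otherwise has density $g_2$. Both densities are bounded and have finite second moments.

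A nonzero $U_t$ is an *inflection*, a nonzero $W_t$ is a *jump*, and either is an *event*. Put $p=p_1+p_2$. One-sided densities give the monotonic trends of [1], but we make no sign assumption.

The vector $x(t)\in\mathbb R^K$ collects $K$ independent copies of $X_t$. The data are

$$y(t)=\Phi(t)x(t)+e(t). \tag{2}$$

The known $m\times K$ matrices $\Phi(t)$ have independent $N(0,1/m)$ entries and are independent of each other and of $x$. We let $K\to\infty$ with $m/K\to\delta>0$ and all other parameters fixed. "With high probability" refers to this limit.

Write $\Delta X_t=X_t-X_{t-1}$. For $k\ge1$,

$$\Delta X_t-\Delta X_{t-k}=U_{t-k+1}+\dots+U_t+W_t-W_{t-k}. \tag{3}$$

Almost surely this vanishes only if all its terms do. Since the densities are bounded,

$$\mathbb P(0<|\Delta X_t-\Delta X_{t-k}|\le\rho)\le Ckp\rho. \tag{4}$$

Call the increment $\Delta X_t$ *fresh* if it differs from all earlier increments, including $\Delta X_0=0$. Denote this by $F_t$. Otherwise, the smallest lag at which (3) vanishes is $k$ exactly when all terms of (3) are zero and $W_{t-1},\dots,W_{t-k+1}$ are nonzero.

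This has probability $q_2^2p_2^{k-1}q_1^k$ for $k<t$, and $q_2p_2^{t-1}q_1^t$ for $k=t$. The last number is at least the sum of the first expression over $k\ge t$. Hence $\mathbb P(F_t)\le d$ and $\mathbb P(F_t)\to d$, where

$$d=1-\frac{q_1q_2^2}{1-p_2q_1}=p-\frac{p_1^2p_2}{1-p_2q_1}. \tag{5}$$

As a baseline, take $p_2=0$ and $e=0$, and suppose the past is known. Subtracting $\Phi(t)[2x(t-1)-x(t-2)]$ from $y(t)$ leaves $m$ measurements of a vector with about $pK$ nonzero entries. A single-step estimator therefore faces the static problem of [4].

## III. LOOK-AHEAD TRENDING

At stage $t$, the estimator uses its earlier outputs and the data $y(t),\dots,y(t+D-1)$. It first approximates $x(t)$ by message passing and then refines the result by a convex program.

To describe the first part, renumber time so that the current step is $1$. Let $P$ be the vector of past values $X_j$, $j\le0$, of one trend. A *profile* is a vector $s\in[0,\infty)^D$ of signal-to-noise ratios. Consider the scalar smoothing problem

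$$Y_j=X_j+Z_j/\sqrt{s_j},\qquad \mu_j(s)=\mathbb E\operatorname{Var}(X_j\mid Y,P), \tag{6}$$

for $1\le j\le D$. The $Z_j$ are independent standard normal variables, and $Y_j$ is absent if $s_j=0$.

Each $\mu_j$ is positive and nonincreasing in $s$. It is continuous at positive profiles, because the law of $(X,P,Y)$ is continuous in total variation and $X$ is square integrable. Define

$$s^0=0,\qquad s_j^{k+1}=\delta/\mu_j(s^k). \tag{7}$$

Let $z_i$ be the past of trend $i$. Let $\eta^0(z)$ and $\eta^k(v,z)$, $k\ge1$, be smooth compactly supported functions with values in $\mathbb R^D$. Starting from $x_i^0=\eta^0(z_i)$ and $w^{-1}=0$, approximate message passing [13] computes

$$\begin{aligned}
w^k(j)&=y(j)-\Phi(j)x^k(j)+b_j^kw^{k-1}(j),\\
v^k(j)&=x^k(j)+\Phi(j)^Tw^k(j),\\
x_i^{k+1}&=\eta^{k+1}(v_i^k,z_i).
\end{aligned} \tag{8}$$

Here $x_i^k,v_i^k\in\mathbb R^D$ collect the entries of trend $i$. The constants are defined recursively by

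$$\tau_j^k=\delta^{-1}\mathbb E\big(X_j-\eta_j^k(Y^{k-1},P)\big)^2,\qquad b_j^k=\delta^{-1}\mathbb E\,\partial_j\eta_j^k(Y^{k-1},P),$$

where $Y_j^k=X_j+(\tau_j^k)^{1/2}Z_j$. We use the following known result.

*State evolution:* If $e=0$ and $z$ is the true past, then $K^{-1}\|x^k(j)-x(j)\|^2\to\delta\tau_j^k$ in probability, for all fixed $k$ and $j$.

This is Theorem 1 of [14] in the rectangular form of Section 3.5 there; see also [15]. To obtain it, stack the matrices $\Phi(j)/\sqrt D$. On the $j$th group of rows use the nonlinearity that multiplies coordinate $j$ by $\sqrt D$ and sets the others to zero. On the columns use $v\mapsto\sqrt D\,[\eta^k(x_i-v,z_i)-x_i]$.

Choose each $\eta^k$ close in $L^2$ to the posterior mean of $X$. By continuity of $\mu$, any finite number of iterates $1/\tau^k$ can then be made arbitrarily close to $s^{k+1}$. So if $s_1^k\to\infty$, iteration (8) gives an estimate $\tilde x$ of the current vector with arbitrarily small mean square error. The number of iterations does not depend on $K$.

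For the second part, return to the original time index and fix a tolerance $\zeta>0$. For each trend form the candidates

$$\hat c_i^{\,j}=\hat x_i(t-1)+\Delta\hat x_i(j),\qquad 0\le j<t,$$

where $\hat x(j)=0$ for $j\le0$. Let $\hat c_i$ be the candidate nearest to $\tilde x_i$, and let $\hat F=\{i:|\hat c_i-\tilde x_i|>\zeta\}$. The output is $\hat x(t)=\hat c+u$, where $u$ solves

$$\sum_{i\notin\hat F}|u_i|\to\min,\quad\text{subject to }\|\Phi(t)(\hat c+u)-y(t)\|\le\epsilon_t. \tag{9}$$

This is $\ell_1$ recovery with partly known support [16]. Without noise we take $\epsilon_t=0$, and (9) is a linear program.

## IV. ANALYSIS FOR SPARSE RANDOM WALK

Fix $g_1$, $g_2$ and $\theta<1$. We assume

$$p_2\le\theta p_1,\qquad 0<p\le p_0, \tag{10}$$

and for $\delta>d$ we use the window length

$$D=\left\lceil \frac2p+3\log\log\Big(3+\frac1{\delta-d}\Big)\right\rceil. \tag{11}$$

The main technical result is that recursion (7) cannot stall.

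*Proposition 1:* There is $p_0=p_0(g_1,g_2,\theta)>0$ such that, under (10) and (11), every $\delta>d$ gives $s_1^k\to\infty$ at every stage.

The proof is in Appendix A. As motivation only, take $p_2=0$ and inflections of size $\pm1$. Before anything is decoded, $s_j\approx3\delta/(pj^3)$. An inflection at the first step then collects a signal-to-noise ratio $\sum_{j\le1/p}j^2s_j\approx3(\delta/p)\log(1/p)$. Waiting supplies the logarithm that a single-step method must obtain from extra sensors.

### *Exact recovery without noise*

*Theorem 1:* Let $e=0$ in (2), and let $d$ be given by (5).

1) Assume (10) and $\delta>d$. For every fixed $N$, the estimator of Section III can be tuned so that, with high probability, $\hat x(t)=x(t)$ for all $t\le N$. Its window (11) does not depend on $N$ or $K$. Each stage solves one linear program. It also uses a number of matrix-vector products and coordinatewise function evaluations that, per coordinate, is bounded independently of $K$.

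2) For any $p_1,p_2\in[0,1)$ and $\delta<d$, there is $t_*$ with the following property. For all fixed $N\ge t\ge t_*$, every estimator based on $y(j),\Phi(j)$, $j\le N$, satisfies $\mathbb P(\hat x(t)=x(t))\to0$.

*Proof.* Part 1 is the case $\gamma=0$ of Theorem 2 below.

For part 2, choose $t_*$ so that $\mathbb P(F_j)>\delta$ for $j\ge t_*$. Condition on the matrices and on the times and types of all events. The trajectory up to time $N$ then has a density on a linear space $\mathcal V$. The fresh increments are free coordinates on $\mathcal V$. Indeed, they are the increments at jumps, together with the first increment without a jump in each segment begun by an inflection.

With high probability, at each time $j\in[t,N]$ more than $m$ increments are fresh, and the corresponding columns of $\Phi(j)$ have rank $m$. Construct $v\in\mathcal V$ as follows. Put $v(j)=0$ for $j<t$. Choose $v(t)\ne0$ in the kernel of $\Phi(t)$, supported on the fresh coordinates. At each later time choose the fresh increments so that $\Phi(j)v(j)=0$.

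Given the data, the trajectory has a density on an affine space containing the direction $v$. The conditional law of $x(t)$ therefore has no atoms. Q.E.D.

### *Recovery from noisy data*

*Theorem 2:* Assume (10) and $\delta>d$, and fix $N$. There are $\gamma_*>0$ and $\Gamma<\infty$, independent of $K$, with the following property. Let the noise be arbitrary subject to $\|e(t)\|\le\gamma\sqrt K$ for all $t$, with a known $\gamma\in[0,\gamma_*]$. Then the estimator of Section III with window (11) can be tuned so that, with high probability,

$$\|\hat x(t)-x(t)\|\le\Gamma\gamma\sqrt K\quad\text{for all }t\le N.$$

*Proof.* We use induction on $t$. Constants $C_t$ are independent of $K$, $\gamma$ and $\zeta$. With high probability all matrices used have norm at most $2+\delta^{-1/2}$.

Fix $\zeta>0$. By Proposition 1, iteration (8) with the true past and noiseless data gives $\|\tilde x-x(t)\|^2\le\zeta^3K/4$ with high probability. This iteration is a Lipschitz function of the data and the past, uniformly in $K$. By the induction hypothesis, the actual run gives $\|\tilde x-x(t)\|^2\le\zeta^3K$ if $\gamma$ is small enough.

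Let $c_i^j$ be the candidates formed from the true past, and let $c_i$ be the one with the index chosen for $\hat c_i$. Then $\sum_{i,j}(\hat c_i^{\,j}-c_i^j)^2\le C_t\gamma^2K$. Let $B$ be the set of indices $i$ for which at least one of the following holds:

- $|\tilde x_i-x_i(t)|>\zeta/2$;
- $|\hat c_i^{\,j}-c_i^j|>\zeta/2$ for some $j$;
- $0<|x_i(t)-c_i^j|\le2\zeta$ for some $j$.

By (4), $|B|/K\le C_t(\zeta+\gamma^2/\zeta^2)$ with high probability. This is below any prescribed $\nu>0$ if first $\zeta$ and then $\gamma_*$ are chosen small.

Let $F$ be the set of trends with a fresh increment at time $t$. Outside $B$, the sets $F$ and $\hat F$ agree. Outside $F\cup B$, we have $c_i=x_i(t)$. Thus $u^*=x(t)-c$ is supported on $F\cup B$, and it is feasible in (9) with $\epsilon_t=C_t\gamma\sqrt K$.

Put $v=u-u^*$. Optimality gives $\|v_{(F\cup B)^c}\|_1\le\|v_B\|_1\le\sqrt{\nu K}\|v\|$. So either $v=0$ or $v/\|v\|$ lies in

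$$\mathcal T=\{w:\ \|w\|=1,\ \|w_{F^c}\|_1\le2\sqrt{\nu K}\}. \tag{12}$$

This set is independent of $\Phi(t)$. Its Gaussian width $\omega=\mathbb E\sup_{w\in\mathcal T}\langle Z,w\rangle$, with $Z\sim N(0,I_K)$, is at most $\sqrt{|F|}+C\sqrt{\nu K\log(1/\nu)}$.

Gordon's theorem [17] states that $\min_{w\in\mathcal T}\|\Phi(t)w\|\ge1-\omega/\sqrt m-o(1)$ with high probability. Since $|F|\le(d+o(1))K$ and $d<\delta$, this bound exceeds a positive constant for small $\nu$. As $\|\Phi(t)v\|\le2\epsilon_t$, we get $\|v\|\le C_t\gamma\sqrt K$. Finally, $\hat x(t)-x(t)=v+\hat c-c$. Q.E.D.

The number of iterations and the constants $\Gamma,\gamma_*$ may depend on $N$, $\delta$ and the event distribution. The proof gives no numerical value of $p_0$, and it does not cover $p_2\ge p_1$.

## REFERENCES

[1] Gorinevsky, D., "Optimal estimate of monotonic trend with sparse jumps," *American Control Conference*, 2007.

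[2] Simon, D. and Simon, D. L., "Aircraft turbofan engine health estimation using constrained Kalman filtering," *J. Eng. Gas Turbines and Power*, Vol. 127, 2005.

[3] Wu, Y. and Verdú, S., "Rényi information dimension: fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, Vol. 56, 2010.

[4] Donoho, D. L. and Tanner, J., "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, Vol. 22, 2009.

[5] Ba, D., Babadi, B., Purdon, P., and Brown, E., "Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization," *NIPS*, 2012.

[6] Vaswani, N. and Zhan, J., "Recursive recovery of sparse signal sequences from compressive measurements: a review," *IEEE Trans. Signal Processing*, Vol. 64, 2016.

[7] Pnevmatikakis, E. A. and Paninski, L., "Sparse nonnegative deconvolution for compressive calcium imaging: algorithms and phase transitions," *NIPS*, 2013.

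[8] Ziniel, J. and Schniter, P., "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Processing*, Vol. 61, 2013.

[9] Krzakala, F., Mézard, M., Sausset, F., Sun, Y., and Zdeborová, L., "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, Vol. 2, 2012.

[10] Donoho, D. L., Javanmard, A., and Montanari, A., "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, Vol. 59, 2013.

[11] Joseph, A. and Barron, A. R., "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, Vol. 60, 2014.

[12] Yedla, A., Jian, Y.-Y., Nguyen, P. S., and Pfister, H. D., "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, Vol. 60, 2014.

[13] Donoho, D. L., Maleki, A., and Montanari, A., "Message-passing algorithms for compressed sensing," *Proc. Nat. Acad. Sci.*, Vol. 106, 2009.

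[14] Javanmard, A. and Montanari, A., "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Information and Inference*, Vol. 2, 2013.

[15] Gerbelot, C. and Berthier, R., "Graph-based approximate message passing iterations," *Information and Inference*, Vol. 12, 2023.

[16] Vaswani, N. and Lu, W., "Modified-CS: modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Processing*, Vol. 58, 2010.

[17] Gordon, Y., "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.*, Vol. 1317, 1988.

[18] Guo, D., Shamai, S., and Verdú, S., "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, Vol. 51, 2005.

[19] Ibragimov, I. A. and Has'minskii, R. Z., *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

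[20] Dufresne, D., "The distribution of a perpetuity, with applications to risk theory and pension funding," *Scand. Actuarial J.*, 1990.

## APPENDIX A: PROOF OF PROPOSITION 1

Suppose the proposition fails. Then there is a sequence of instances with $p\to0$, in each of which $s_1^k$ is bounded in $k$. The symbol $o(1)$ refers to this sequence, and we pass to subsequences freely. Constants $c,C$ do not depend on the instance.

Put $L=\log(1/p)$ and $T_0=\lfloor1/p\rfloor$. Profiles are extended by zeros, and $r^{[k]}$ denotes the shifted profile $r^{[k]}_j=r_{j+k}$. Time is numbered as in (6), and $Y_j=X_j$ for $j\le0$.

The iterates (7) increase with $k$, with $\delta$ and with the window length. We may therefore lower $\delta$ to $\min(\delta,d+p^2)$ while keeping $D$. Then

$$\delta=(1+o(1))p,\qquad D\ge T_0+1+3\log\log\frac1{\delta-d}.$$

The iterates are nonincreasing in time. To see this, let $s$ be nonincreasing, and reveal $X_1$ together with the very first pair of inputs of the trend. After the effect of that pair is subtracted, what remains is problem (6) shifted by one step. Hence $\mu_{t+1}(s)\ge\mu_t(s^{[1]})\ge\mu_t(s)$.

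For every window length $D'\le D$, the iterates thus converge to a positive nonincreasing solution of

$$s_t\mu_t(s)=\delta,\qquad1\le t\le D'. \tag{13}$$

We first study the part of $s$ that is large and show that little information passes from it to the rest. We then show that the rest cannot exist.

### *The accurate part of the profile*

Let $n$ be the number of indices with $s_t\ge L^{40}$. Put $\hat X_j=\mathbb E[X_j\mid P,Y_{\le j}]$ and $f_j=\mathbb E(X_j-\hat X_j)^2$, so that $f_j=0$ for $j\le0$.

*Lemma 1:* For $1\le t\le n$ and $1\le T\le T_0$,

$$f_t\le2p/s_t,\qquad\delta-d\le s_t^{-1/3},\qquad T^3s_{t+T}\le s_t^{2/3}. \tag{14}$$

*Proof.* We use induction on $t$. Put $\tau=1/s_t$ and $\Lambda=\lceil L+\log s_t\rceil$. The induction hypothesis gives $f_j\le2p\tau^{3/2}$ for $j<t$.

Estimate $X_t$ as follows. If $|\Delta Y_t-\Delta Y_{t-k}|\le4\Lambda\sqrt\tau$ for some $1\le k\le\Lambda$, take the smallest such $k$ and output $\hat X_{t-1}+\Delta\hat X_{t-k}$. Otherwise output $Y_t-\lambda\psi$. The constant $\lambda\in[0,\sqrt\tau]$ and the statistic $\psi\in[-1,1]$ are chosen below.

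Except with probability $2(p\tau)^{10}$, two things hold. All $Z_j$ used in the test have modulus at most $\Lambda$, and a non-fresh $\Delta X_t$ repeats an increment at lag at most $\Lambda$. In that case the second branch occurs only on $F_t$, and the first implies $|\Delta X_t-\Delta X_{t-k}|\le8\Lambda\sqrt\tau$.

The error in the first branch is this difference plus three filter errors. The filter errors contribute at most $C\Lambda p\tau^{3/2}$ to the mean square error. By (4), the difference contributes at most $C\Lambda^2\tau\cdot p\Lambda^3\sqrt\tau$.

Apart from the filter errors, the error in either branch is always at most $C\sqrt\tau(\Lambda+\max|Z_j|)$, with the maximum over the $Z_j$ used in the test. So the exceptional case is negligible by the Cauchy–Schwarz inequality. Since $\Lambda^5\le Cs_t^{1/8}$, the mean square error $\mathcal R$ satisfies

$$s_t\mathcal R\le\mathbb E\big[(Z_t-\lambda\sqrt{s_t}\,\psi)^2;F_t\big]+Cps_t^{-3/8}. \tag{15}$$

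For $\lambda=0$ the estimator uses no future data. Hence $\delta=s_t\mu_t\le s_tf_t\le d+Cps_t^{-3/8}$, which gives the first two claims.

For the third, assume $s_{t+T}>0$ and put $S=\min(s_t,T^3s_{t+T})$. Let $\psi$ be $\sqrt S\,R$ clipped to $[-1,1]$, where

$$R=\Delta Y_t-\frac{\sum_{j=1}^T(Y_{t+j}-Y_{t-1})}{\sum_{j=1}^T(j+1)}.$$

With probability at least $cp$, the only event in $[t,t+T]$ is an inflection at $t$. Then $F_t$ holds, and $R$ is centered Gaussian with variance at most $6/S$. Gaussian integration by parts in $Z_t$ gives

$$\mathbb E[Z_t\psi;F_t]=\sqrt{S\tau}\;\mathbb P(F_t,\ \sqrt S|R|<1)\ge cp\sqrt{S\tau},$$

with $c\le1$. For $\lambda=c\sqrt S/s_t$, the expectation in (15) is at most $d-c^2pS/s_t$. But $s_t\mathcal R\ge\delta>d$. Hence $S\le Cs_t^{5/8}\le s_t^{2/3}<s_t$, which proves the claim. Q.E.D.

If $n\ge1$, then (14) gives $s_1\le(\delta-d)^{-3}$ and $s_{t+1}\le s_t^{2/3}$ for $t\le n$. Therefore $n\le1+3\log\log(1/(\delta-d))$.

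The number $n$ is nondecreasing in $D'$. So $D'-n$ starts at most at $1$, increases by at most $1$ with each increment of $D'$, and is at least $T_0$ for $D'=D$. Fix $D'$ with $D'-n=T_0$, and put

$$r_j=s_{n+j},\qquad1\le j\le T_0.$$

This profile is nonincreasing, and $r_1<L^{40}$.

### *Removing the accurate part*

For a trend started from rest at time $0$ and observed with profile $r$, define the mutual informations

$$I(r)=I(X;Y),\qquad J(r)=I(U_1,W_1;Y).$$

Both increase with $r$. The chain rule gives $I(r)=\sum_{k\ge0}J(r^{[k]})$.

By [18], the derivative of mutual information with respect to one signal-to-noise ratio is half the corresponding minimum mean square error. Change one coordinate at a time. For $\mathcal I(s)=I(X;Y\mid P)$ and any profiles $s'\le s$, this gives

$$\sum_t\mu_t(s)(s_t-s'_t)\le2[\mathcal I(s)-\mathcal I(s')]\le\sum_t\mu_t(s')(s_t-s'_t). \tag{16}$$

The case of an empty past gives the same bounds for $I$.

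*Lemma 2:* For every profile $r'\le r$,

$$\frac\delta2\sum_{j=1}^{T_0}\Big(1-\frac{r'_j}{r_j}\Big)\le I(r)-I(r')+Cp. \tag{17}$$

*Proof.* Let $\xi$ denote the inputs up to time $n$, and let $\mathcal Y=(P,Y_{\le n})$. By the chain rule,

$$\mathcal I(s)=I(\xi;Y_{\le n}\mid P)+I(\xi;Y_{>n}\mid\mathcal Y)+I(r).$$

Replacing $r$ by $r'$ leaves the first term unchanged and the second nonnegative. By (13) and (16), it suffices to prove $I(\xi;Y_{>n}\mid\mathcal Y)\le Cp$.

Revealing the later inputs can only increase this information. It leaves noisy observations of the line $\ell_j=X_n+jV_n$. Let $G$ be any discrete function of $\xi$, and let $\hat\ell$ be any function of $(G,\mathcal Y)$. Comparison with Gaussian observations centered at $\hat\ell$ gives

$$I(\xi;Y_{>n}\mid\mathcal Y)\le H(G\mid\mathcal Y)+\frac12\sum_jr_j\mathbb E(\ell_j-\hat\ell_j)^2.$$

Put $\chi=\mathbf 1\{W_n\ne0\}$ and $W^*=\chi(U_n-W_{n-1})$. Then $V_n=\Delta X_n-\chi\Delta^2X_n+W^*$. Let $Q$ be $W^*$ rounded to the nearest multiple of $p^3$, and take $G=(\chi,Q)$. Form $\hat\ell$ by replacing each $X_j$ by $\hat X_j$ and $W^*$ by $Q$.

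Rounding contributes at most $Cp^6\sum j^2r_j\le CL^{40}p^3$ to the sum. The filter errors vanish if $n=0$. Otherwise, by (14), they contribute at most $C(p/s_n)(1+L)s_n^{2/3}\le Cp$.

Since $\mathbb P(W^*\ne0)\le p^2$ and $\mathbb E|W^*|\le Cp^2$, we have $H(Q)\le Cp^2L$. Finally, $\mathcal A=\{|\Delta^2Y_n|>L^{-2}\}$ is determined by $\mathcal Y$. It has probability at most $3p$, and boundedness of $g_2$ gives $\mathbb P(\chi=1,\mathcal A^c)\le CpL^{-2}$. Hence $H(\chi\mid\mathcal Y)\le Cp$. Q.E.D.

*Lemma 3:* Uniformly for $1\le T\le T_0$,

$$(1-o(1))\frac p2\log\frac1{2Lr_T}\le J(r)-J(r^{[T-1]})+Cp. \tag{18}$$

*Proof.* In (17) take $r'_j=r_{j+1}$ for $j<T$ and $r'_j=r_j$ otherwise. Since $r'\ge r^{[1]}$,

$$I(r)-I(r')\le\sum_{k=0}^{T-2}\big[J(r^{[k]})-J(r^{[k+1]})\big]=J(r)-J(r^{[T-1]}).$$

It remains to bound the left side of (17). Let $E_t=X_t-\mathbb E[X_t\mid P,Y]$. Put $\tau_t=1/s_t$, with $\tau_t=0$ for $t\le0$. In $L^2$ norm, $\|E_t\|^2=\delta\tau_t$ is nondecreasing, and $\|\Delta^2E_t\|\le\|\Delta^2X_t\|\le C\sqrt p$. So $\Delta E_{t+1}$ is within $Ck\sqrt p$ of $(E_t-E_{t-k})/k$, and

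$$\sqrt{\tau_{t+1}}\le(1+2/k)\sqrt{\tau_t}+Ck.$$

Take $k=\lceil L^{1/4}\rceil$ and put $\bar\tau_t=\max(\tau_t,L)$. Then $\bar\tau_{t+1}/\bar\tau_t=1+o(1)$ uniformly, and in particular $\bar\tau_{n+1}\le2L$. Consequently

$$1-\tau_t/\tau_{t+1}\ge1-\bar\tau_t/\bar\tau_{t+1}\ge(1-o(1))\log(\bar\tau_{t+1}/\bar\tau_t).$$

Summing over $n<t<n+T$ finishes the proof. Q.E.D.

Revealing all other inputs, first for $U_1$ and then for $W_1$, and using the Gaussian capacity bound gives

$$J(r)\le pL+Cp+\frac{p_1}2\log\Big(1+C\sum_jj^2r_j\Big)+\frac{p_2}2\log\Big(1+C\sum_jr_j\Big). \tag{19}$$

Here $pL+Cp$ bounds the entropy of the two event indicators. In particular $J(r)\le CpL$, so (18) implies $r_{T_0}\ge p^C$.

### *The cost of jumps*

*Lemma 4:* Let $Y_j=u\mathbf 1\{j\ge\sigma\}+Z_j/\sqrt{\rho_j}$ for $1\le j\le t$, with known $u$ and $\rho_j>0$. There is a randomized estimator $\Psi$, with entries between $0$ and $u$, such that for every $\sigma\in\{1,\dots,t\}$,

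$$\sum_j\rho_j\mathbb E\big(\Psi_j-u\mathbf 1\{j\ge\sigma\}\big)^2\le2.$$

*Proof.* The case $u=0$ is trivial. Otherwise scale to $u=1$. We use the classical change-point experiment [19], in which $\mathbf 1\{v>v_0\}$ is observed in unit white noise on $\mathbb R$.

Lay out consecutive cells of lengths $\rho_j$, and let $v_0$ be the left end of cell $\sigma$. The cell averages have the law of $Y$. The rest of the continuous observation can be simulated without knowing $\sigma$.

Estimate the step function by its posterior mean $\pi(v)$ under the flat prior on $v_0$. Let $M_-$ and $M_+$ be the integrals, over the two half-lines, of the likelihood ratio relative to $v_0=0$. Then $\pi(0)=M_-/(M_-+M_+)$. By translation invariance, the integrated risk at any location equals

$$\int\mathbb E_{v_0}\big(\pi(0)-\mathbf 1\{v_0<0\}\big)^2dv_0=\mathbb E_0\frac{M_-M_+}{M_-+M_+}.$$

Under $v_0=0$, the $M_\pm$ are independent copies of $\int_0^\infty e^{B_v-v/2}dv$, where $B$ is Brownian motion. Dufresne's identity [20] states that this integral has the law of $2/\mathcal E$, with $\mathcal E$ standard exponential. The risk is therefore $\mathbb E[2/(\mathcal E_1+\mathcal E_2)]=2$. Averaging $\pi$ over each cell does not increase it. Q.E.D.

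*Lemma 5:* $\sum_jr_j\le p^{-o(1)}$.

*Proof.* Suppose that $\sum r_j\ge p^{-100\kappa}$ along a subsequence, with fixed $0<\kappa<1/100$. Write $r(\mathcal S)=\sum_{j\in\mathcal S}r_j$. For $T=\lfloor p^{-1+50\kappa}\rfloor$, monotonicity gives $r([1,T])\ge p^{-50\kappa}/2$.

Fix a small $\varepsilon>0$, and cover $(1,T_0]$ by $O(L)$ consecutive blocks of the form $(k,\lceil(1+\varepsilon)k\rceil]$. Let $(t_1,t_2]$ be the first block of mass at least $p^{-3\kappa}$. Since $r$ is nonincreasing and $r_1<L^{40}$,

$$r([1,t_2])\le p^{-4\kappa},\qquad t_1\ge p^{-2\kappa},\qquad r((t_2,T])\ge p^{-50\kappa}/3. \tag{20}$$

Let $r'=(1-\varepsilon)r$ on $[1,t_1]$ and $r'=r$ elsewhere. Put $\|v\|_{\mathcal S}^2=\sum_{j\in\mathcal S}r'_jv_j^2$. Observe a trend $X$ started from rest on $[1,T]$ with profile $r'$. Let $X'$ be generated by a conditionally independent draw of the inputs from their posterior law. We will show that

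$$\tfrac12\mathbb E\|X-X'\|_{[1,t_1]}^2\le(2p_2+o(p))t_2. \tag{21}$$

The left side is the weighted minimum mean square error on $[1,t_1]$, and observations after $T$ can only lower it. So (16), (17) and (21) give

$$\delta\le2p_2\frac{1+\varepsilon}{1-\varepsilon}+o(p).$$

For small $\varepsilon$ this contradicts $2p_2\le2\theta p/(1+\theta)$.

To prove (21), note that $\sqrt{r'}(Y-X)$ and $\sqrt{r'}(Y-X')$ are both standard Gaussian vectors. Except with probability $O(p^{10})$, each trend has at most $L$ events. In that case the difference of the two vectors lies in one of at most $(2T+1)^{2L}$ subspaces, each spanned by at most $2L$ weighted steps and ramps. A union bound on the projections of both vectors gives

$$\|X-X'\|_{[1,T]}^2\le CL^2 \tag{22}$$

except with probability $O(p^{10})$. By the Cauchy–Schwarz inequality, the exception contributes $O(Tp^5)$ to (21). From now on assume (22).

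Call a trend *quiet* if it has no event in $[1,t_2]$. Call it *simple* if it has exactly one event in $[1,T]$, at a time at most $t_2$, with modulus in $[p^\kappa,p^{-\kappa}]$. A trend is neither with probability at most $pt_2(pT+Cp^\kappa)$. By (22), pairs containing such a trend contribute $o(pt_2)$.

Two quiet trends contribute nothing. If one trend is quiet and the other is simple with its event in $[1,t_1]$, then $\|X-X'\|^2_{(t_1,t_2]}\ge p^{-\kappa}$, contrary to (22). If that event is later, the contribution is again zero.

Now let both trends be simple. On $(t_2,T]$ their difference is an affine function $v$. For $k\ge2t_2$,

$$\sum_{t_2<j\le k}v(j)^2\ge ck\max_{[0,t_2]}v^2.$$

On $[1,T]$, the profile $r$ is a nonnegative combination of indicators of intervals $[1,k]$. Those with $k<2t_2$ carry mass at most $2p^{-4\kappa}$. Hence (22) gives $|v|\le p^{24\kappa}$ on $[0,t_2]$.

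This excludes one jump and one inflection, for which $v$ has slope of modulus at least $p^\kappa$. For inflections at $\sigma$ and $\sigma'$, we have $|v(\sigma-1)|\ge p^\kappa|\sigma-\sigma'|$. So $\sigma=\sigma'$ and $\|X-X'\|^2_{[1,t_1]}\le p^{44\kappa}$. Such pairs contribute $o(pt_2)$.

There remain two jumps. Let $\mathcal J$ be the condition that $X$ is simple and its event is a jump, so that $\mathbb P(\mathcal J)\le p_2t_2$. Since $\mathbb P(\mathcal J\mid Y)^2\le\mathbb P(\mathcal J\mid Y)$, the contribution is at most $\mathbb P(\mathcal J)$ times the weighted minimum mean square error given $\mathcal J$.

Given $\mathcal J$, estimate the jump size $u$ by the weighted mean $\tilde u$ of $Y$ on $(t_2,T]$, clipped to $[-p^{-\kappa},p^{-\kappa}]$. Then $\mathbb E(u-\tilde u)^2\le3p^{50\kappa}$. Apply Lemma 4 on $[1,t_2]$ with $\tilde u$ in place of $u$.

Given $u$, $\tilde u$ and the jump time, changing the size from $u$ to $\tilde u$ moves the law of $Y_{\le t_2}$ by at most $|u-\tilde u|p^{-2\kappa}$ in total variation. The loss relative to the step of size $\tilde u$ is at most $p^{-6\kappa}$, so its mean is at most $2+Cp^{17\kappa}$. The two steps differ by at most $3p^{46\kappa}$ in mean squared norm. The error given $\mathcal J$ is therefore at most $2+o(1)$, and (21) follows. Q.E.D.

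### *The information in an inflection*

*Lemma 6:* Let $T=p^{-\alpha+o(1)}\le T_0/L$ and $\rho=p^{\beta+o(1)}$, where $0<\alpha\le\beta<3\alpha$. Then

$$J(\rho\mathbf 1_{[1,T]})\ge p_1L(1+2\alpha-\beta-o(1)).$$

*Proof.* For this profile the chain rule gives $J\ge I/T$. Fix a small $\varepsilon>0$ and fit a line $\hat uj+\hat v$ by least squares to the observations in $((1-\varepsilon)T,T]$. Put $h=L/\sqrt{\rho T^3}=p^{(3\alpha-\beta)/2+o(1)}$.

Let $\mathcal B$ be the following condition on the inputs and $Y$. The only event in $[1,T]$ is an inflection of size $u$ at a time $\sigma\le(1-\varepsilon)T$, and

$$|u|\ge\varepsilon,\qquad|\hat u-u|\le h,\qquad|\hat v+u(\sigma-1)|\le Th.$$

Since $pT\to0$, its probability $\pi_1$ lies between $(1-C\varepsilon-o(1))p_1T$ and $p_1T$. Here $C$ does not depend on $\varepsilon$.

Let $\pi_0$ be the probability of $\mathcal B$ when the inputs and $Y$ are drawn independently from their marginal laws. The condition requires $|\hat u|\ge\varepsilon/2$, which has probability at most $2pT$. Given $Y$, it confines $u$ to an interval of length $2h$, and then $\sigma$ to at most $1+2Th/\varepsilon$ values. Since $\beta\ge\alpha$,

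$$\pi_0\le2pT\cdot Cph(1+2Th/\varepsilon)=pT\cdot p^{1+2\alpha-\beta+o(1)}.$$

Data processing for relative entropy gives $I\ge\pi_1\log(\pi_1/\pi_0)-\pi_1$. Divide by $T$, and let $\varepsilon\to0$ after $p\to0$. Q.E.D.

### *Conclusion of the proof*

Pass to a subsequence along which

$$\frac{p_1}p\to a,\qquad\frac1L\log\max\Big(1,\max_{T\le T_0}T^3r_T\Big)\to A.$$

By (10), $a\ge1/(1+\theta)>1/2$. Since $\sum j^2r_j\le(1+L)\max_TT^3r_T$, Lemma 5 and (19) give

$$2J(r)\le pL(2+aA+o(1)).$$

Take any $T^*$ with $p^{-c}\le T^*\le T_0/L$. Since $\log(r_1/r_{T_0})\le CL$, some power of two $T\in[T^*e^{-\sqrt L},T^*]$ satisfies $r_{2T}\ge e^{-C\sqrt L}r_T$. Along a further subsequence, $T=p^{-\alpha+o(1)}$, and both $r_T$ and $r_{2T}$ equal $p^{\beta+o(1)}$. Lemma 5 gives $\beta\ge\alpha$.

We have $r^{[T-1]}\ge r_{2T}\mathbf 1_{[1,T]}$. Lemmas 3 and 6 therefore give

$$\beta\le2+aA-2a(1+2\alpha-\beta)\,\mathbf 1\{\beta<3\alpha\}. \tag{23}$$

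First take $T^*=T_0/L$, so that $\alpha=1$. Since $2a>1$, we have $\beta+2a\max(3-\beta,0)\ge3$. Thus (23) gives $aA\ge1$.

Next take $T^*$ to be a maximizer of $T^3r_T$, reduced to $T_0/L$ if it is larger. Since $A>0$ and $r_1<L^{40}$, this choice is admissible. By monotonicity of $r$, it gives $3\alpha-\beta=A>0$. Now (23) reduces to

$$(1-a)\beta+a\alpha\le2(1-a).$$

As $\beta\ge\alpha$, we get $\alpha\le2(1-a)$ and $A\le2\alpha\le4(1-a)$. Combining the two choices,

$$1\le aA\le4a(1-a)<1.$$

This contradiction proves Proposition 1. Q.E.D.
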